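# Stochastic Control up to a Hitting Time: A Sharp Threshold for Tractable Recovery in Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of steering a linear system with Gaussian noise and polytopic input constraints into a polytopic safe set in minimal expected discounted time. The dimensions are arbitrary and the safe set need not be absorbing. Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$. A computed policy may relax the input and target constraints by a fixed fraction $\eta$. Its cost must come within $\varepsilon H$ of that of the best feedback policy for the original constraints, for a fixed $\varepsilon>0$. Suppose that some controller, started from some state, is outside the safe set with probability at most $H^{-\beta}$ at each of the first $H\log H$ steps. If $\eta^2\beta>1$, the problem is solvable in randomized time quasi-polynomial in $H$ and the size of the data. If $\eta^2\beta<1$, it is NP-hard. For a fixed discount factor the supposition can be dropped: the problem is solvable in randomized polynomial time for every $\eta>0$, and is NP-hard for $\eta=0$ and small $\varepsilon$.

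## 1. Introduction

The problem of driving a controlled Markov process into a target set goes back at least to Eaton and Zadeh [14]. On finite spaces it is a linear program. On general spaces, dynamic programming characterizes both the optimal cost up to the hitting time [9] and the optimal probability of arrival [1, 25]. It does not say whether a good policy can be computed.

This question matters in stochastic model-predictive control (MPC). Unbounded noise eventually pushes the state out of any bounded safe set, so the nominal controller needs a *recovery strategy* that brings the state back. Chatterjee, Cinquemani, Chaloulos and Lygeros [9] proposed to obtain one by minimizing a discounted cost up to the first hitting time of the safe set. Their motivating case is a linear system with bounded inputs and Gaussian noise, where this set is not absorbing. They derived the Bellman equation and error bounds for rolling-horizon policies. They noted that no method was available for solving the equation on a continuous state space, and left its approximation open [9, §§1, 9].

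The methods available today do not settle the matter in high dimension.

- Grids have exponential size [10].
- Monte Carlo schemes avoid the dimension of the state, but work with finitely many actions. They also need uniformly regular transition densities [22], or have an exponent that grows with the horizon [5, 18].
- If the arrival time is fixed in advance, the optimal arrival probability is log-concave [27]. Scalable methods for this and related problems optimize over open-loop policies, affine policies or a prescribed architecture [13, 23, 27].
- Performance bounds for rolling-horizon and rollout policies [9, 15] presuppose value iterates or an accurate approximate value function.

The first-hitting problem has a difficulty of its own. The successful trajectories form a *union* of convex sets, one for each arrival time, and a feedback policy can choose among them as the noise unfolds.

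In this article we determine when this difficulty can be overcome. We treat the unit cost per stage, which is the discounted shortest path problem of [9, §3], for linear Gaussian systems with polytopic constraints. As in resource augmentation [17], the computed policy may relax the constraints by a fraction $\eta$. It is compared, up to an additive error $\varepsilon H$, with all feedback policies for the original constraints. Let $\delta=H^{-\beta}$ bound the probability of being outside the safe set at each step of nominal operation (Definition 2.5). Theorem 3.1 shows that the complexity changes at

$$\eta^\star=\sqrt{\frac{\log H}{\log(1/\delta)}}=\frac1{\sqrt\beta}.$$

Above this margin there is a randomized quasi-polynomial algorithm, and for large $H$ it suffices to aim at a single deadline. Below it, distinguishing almost certain prompt recovery from almost certain failure is NP-hard. The number $\eta^\star$ is thus the computational price of a safe set that is not absorbing. Theorem 3.3 treats a fixed discount factor with no assumption on $\delta$. There every positive margin gives randomized polynomial time, and zero margin gives NP-hardness.

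We know of no earlier subexponential algorithm for the first-hitting problem with a guarantee against all feedback policies in arbitrary state and input dimensions. Our results are complexity bounds, and their constants are not practical.

Several tools are borrowed. The reduction to one deadline applies the Ehrhard–Borell inequality [4, 7] stage by stage, as log-concavity is applied in [27]. The resulting fixed-deadline problem is handled with polynomial decision rules [3], Gaussian transport [26], projection onto linear functions as in the theory of $K$-convexity [21], and the smoothing argument of learning theory [8, 19]. The hardness construction is related to the maximum feasible subsystem problem [2]. The dimension reduction for a fixed discount factor is akin to the junta theorem for norms in [12], and finds its subspace from sampled gradients as in [11].

The setting is fixed in §2. In §3 we state the two theorems and prove tractability above the threshold. The hardness assertions are proved in §4, and §5 gives the algorithm for a fixed discount factor. Open questions are collected in §6, and the fixed-deadline problem is treated in the Appendix.

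## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The standard Gaussian measure in any dimension is $\gamma$, and $\Phi$ is the standard normal distribution function. Consider the system

$$x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad x_0=x, \tag{2.1}$$

where $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and the $w_t$ are independent standard Gaussian vectors in $\mathbb R^q$. The state is observed. We take $G$ to have full column rank, so past disturbances are known to the controller. No stability or controllability is assumed.

For $\eta\ge0$ let

$$K^\eta=\{x:\|Cx-a\|_\infty\le1+\eta\},\qquad U^\eta=\{u:\|Du-b\|_\infty\le1+\eta\}. \tag{2.2}$$

The *safe set* $K=K^0$ and the *input set* $U=U^0$ are assumed nonempty and bounded. In particular, $D$ is injective. Every polytope with nonempty interior can be written in this form. If $a=0$ and $b=0$, then $K^\eta=(1+\eta)K$ and $U^\eta=(1+\eta)U$.

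Let $\Pi_\eta$ be the class of randomized, history-dependent policies with inputs in $U^\eta$. Put $\tau_\eta=\inf\{t\ge0:x_t\in K^\eta\}$ and $\tau=\tau_0$. For $\alpha\in(0,1)$ and $H=1/(1-\alpha)$, the discounted recovery time is

$$\mathsf E^\pi_x\Big[\sum_{t=0}^{\tau_\eta-1}\alpha^t\Big]=H\big(1-J_\eta(\pi,x)\big),\qquad J_\eta(\pi,x):=\mathsf E_x^\pi[\alpha^{\tau_\eta}]. \tag{2.3}$$

We work with $J_\eta$, and set $J_\eta^\star(x)=\sup_{\pi\in\Pi_\eta}J_\eta(\pi,x)$.

**2.4. Definition.** An *$(\eta,\varepsilon)$-solution* is a policy $\hat\pi\in\Pi_\eta$ with $J_\eta(\hat\pi,x)\ge J_0^\star(x)-\varepsilon$.

**2.5. Definition.** The safe set has *leakage at most $\delta$ up to time $N$* if there are a state $x^\circ$ and a policy $\pi^\circ\in\Pi_0$ such that $\mathsf P^{\pi^\circ}_{x^\circ}(x_t\notin K)\le\delta$ for each $t\le N$.

One may think of $\pi^\circ$ as the nominal controller and of $x^\circ$ as its operating point. Neither is given to our algorithms. The definition imposes no condition on the other points of $K$ or on the initial state $x$.

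**2.6.** *Computational conventions.* An instance consists of rational $A,B,G,C,a,D,b,\alpha,x$. Its *size* $\ell$ is its bit length plus $\lceil H\rceil$. An algorithm computes a policy in a given time if it outputs, with probability at least $2/3$, a description from which each input can be evaluated in that time. We describe the algorithms with exact arithmetic and exact Gaussian samples. The estimates have slack, and the logarithms of the Lipschitz constants involved are within the stated time bounds, so rounding is harmless.

We shall use two Gaussian inequalities. The first carries the convention $\infty-\infty=-\infty$.

**2.7. Theorem** (Borell [7]; in this form, [4, Theorem 1]). *Let $\lambda_1,\dots,\lambda_k>0$ satisfy $\sum_i\lambda_i\ge1$ and $\lambda_j-\sum_{i\ne j}\lambda_i\le1$ for every $j$. Let $h,f_1,\dots,f_k:\mathbb R^q\to[0,1]$ be Borel functions such that*
$$\Phi^{-1}h\Big(\sum_i\lambda_iw_i\Big)\ge\sum_i\lambda_i\Phi^{-1}f_i(w_i)\qquad\text{for all }w_1,\dots,w_k.$$
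*Then $\Phi^{-1}(\int h\,d\gamma)\ge\sum_i\lambda_i\Phi^{-1}(\int f_i\,d\gamma)$.*

**2.8. Theorem** (Talagrand [26]). *Suppose that a probability measure on $\mathbb R^n$ has density at most $1/p$ with respect to $\gamma$. Then it is the image of $\gamma$ under a Borel map $T$ whose $i$-th component depends only on the first $i$ coordinates, and which satisfies*
$$\int|T(w)-w|^2\,\gamma(dw)\le2\log(1/p).$$

Here $T$ is the Knothe–Rosenblatt map. The bound is Talagrand's one-dimensional inequality, applied to the successive conditional laws and summed by the chain rule for relative entropy.

## 3. The Complexity of Recovery

The following is our main result.

**3.1. Theorem.** *Fix $\beta,\eta>0$ and $\varepsilon\in(0,1)$. Consider the instances of (2.1)–(2.3) whose safe set has leakage at most $H^{-\beta}$ up to time $H\log H$.*

*(i) If $\eta^2\beta>1$, an $(\eta,\varepsilon)$-solution $\hat\pi$ can be computed in time $\ell^{O(\log\ell)}$. When $H$ exceeds a constant $H_0(\beta,\eta,\varepsilon)$, this policy also satisfies*
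$$\mathsf P_x^{\hat\pi}(\tau_\eta\le t)\ge\mathsf P_x^\pi(\tau\le t)-\varepsilon/2\qquad\text{for all }\pi\in\Pi_0\text{ and }t\le H. \tag{3.2}$$

*(ii) If $\eta^2\beta<1$, it is NP-hard to distinguish $J_0^\star(x)\ge1-\varepsilon'$ from $J_\eta^\star(x)\le\varepsilon'$, for every fixed $\varepsilon'\in(0,1/2)$. This holds even when $A$ is Schur stable, the noise is scalar, and $K$ and $U$ are symmetric about the origin. Consequently, $(\eta,\varepsilon)$-solutions cannot be computed in quasi-polynomial time unless every problem in NP has a randomized quasi-polynomial algorithm.*

For a fixed discount factor the critical margin is zero, whatever the leakage.

**3.3. Theorem.** *Consider all instances of (2.1)–(2.3), with no assumption on the leakage.*

*(i) Fix $H_0\ge1$, $\eta>0$ and $\varepsilon\in(0,1)$. For instances with $H\le H_0$, an $(\eta,\varepsilon)$-solution can be computed in time $C_0\,\ell^{O(H_0\log(3/\varepsilon))}$, where $C_0$ depends only on $H_0,\eta,\varepsilon$.*

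*(ii) For every fixed rational $\alpha\in(0,1)$ there is an $\varepsilon>0$ such that approximating $J_0^\star(x)$ within $\varepsilon$ is NP-hard.*

**3.4. Remark.** In (3.2) the competing policy may depend on $t$. One policy therefore matches the best probability of recovery by every deadline up to $H$. The guarantees are additive, and do not assert almost sure recovery, which can be impossible when $A$ is unstable. The constant $C_0$ given by our proof is of tower type.

### Proof of Theorem 3.1(i)

Define $p_0^\eta=\mathbf 1_{K^\eta}$ and
$$p_{s+1}^\eta(x)=\max_{u\in U^\eta}\int p_s^\eta(Ax+Bu+Gw)\,\gamma(dw),$$
and write $p_s=p_s^0$. By standard dynamic programming [6, 27], these functions are upper semicontinuous and
$$p^\eta_s(x)=\max_{\pi\in\Pi_\eta}\mathsf P_x^\pi(x_s\in K^\eta).$$
The maximum is attained by a deterministic Markov policy.

The first lemma converts reliability at the operating point into reliability of recovery from any other state.

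**3.5. Lemma.** *Let $\eta>0$. For all $s\ge0$ and $x,y,z\in\mathbb R^d$,*
$$\Phi^{-1}p_s^\eta\big(x+\tfrac\eta2(y-z)\big)\ge\Phi^{-1}p_s(x)+\tfrac\eta2\Phi^{-1}p_s(y)+\tfrac\eta2\Phi^{-1}p_s(z).$$
*In particular, if the leakage is at most $\delta$ up to time $N$, then*
$$\Phi^{-1}p_s^\eta(x)\ge\Phi^{-1}p_s(x)+\eta\,\Phi^{-1}(1-\delta)\qquad\text{for all }x\text{ and }s\le N. \tag{3.6}$$

*Proof.* Put $\bar x=x+\frac\eta2(y-z)$. For $s=0$ the right-hand side is $-\infty$ unless $x,y,z\in K$. In that case $\|C(y-z)\|_\infty\le2$, so $\bar x\in K^\eta$ and the left-hand side is $+\infty$.

Assume the claim for $s$. Let $u_x,u_y,u_z\in U$ attain the maxima defining $p_{s+1}$ at $x,y,z$. Then $\bar u=u_x+\frac\eta2(u_y-u_z)$ lies in $U^\eta$. Set
$$f_1(w)=p_s(Ax+Bu_x+Gw),\qquad f_2(w)=p_s(Ay+Bu_y+Gw),$$
$$f_3(w)=p_s(Az+Bu_z-Gw),\qquad h(w)=p_s^\eta(A\bar x+B\bar u+Gw).$$
The weights $(1,\eta/2,\eta/2)$ are admissible in Theorem 2.7, and the induction hypothesis is the pointwise condition of that theorem. Since $\gamma$ is symmetric, the integrals of $f_1,f_2,f_3$ are $p_{s+1}(x),p_{s+1}(y),p_{s+1}(z)$. The integral of $h$ is at most $p^\eta_{s+1}(\bar x)$. This proves the claim for $s+1$.

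For (3.6), take $y=z=x^\circ$. ∎

We also need to meet a prescribed deadline whenever this can be done with high probability. The following auxiliary result is proved in the Appendix.

**3.7. Proposition.** *Fix $\kappa,\varepsilon\in(0,1]$. There are $\theta>0$ and a randomized algorithm which, given an instance and $s\ge1$, returns a policy $\pi\in\Pi_\kappa$ in time $(\ell s)^{O(\log(\ell s))}$. If $p_s(x)\ge1-\theta$, then with probability at least $1/2$ this policy satisfies $\mathsf P^\pi_x(x_s\in K^\kappa)\ge1-\varepsilon$.*

*Proof of Theorem 3.1(i).* We may assume $x\notin K$. Choose a rational $\eta_0\in(\beta^{-1/2},\eta)$ and $\kappa\in(0,1]$ with $(1+\eta_0)(1+\kappa)\le1+\eta$. We use Proposition 3.7 with accuracy $\varepsilon/4$, after dividing $C,a,D,b$ by $1+\eta_0$. Let $\theta$ be the constant it provides.

Put $N=\lceil H\log(3/\varepsilon)\rceil$. As $H\to\infty$,
$$\eta_0\Phi^{-1}(1-H^{-\beta})+\Phi^{-1}\Big(\frac\varepsilon{2N}\Big)=\big(\eta_0\sqrt\beta-1+o(1)\big)\sqrt{2\log H}\longrightarrow\infty.$$
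By (3.6) there is therefore an $H_0$ such that, for $H>H_0$, we have $N\le H\log H$ and
$$p_s(x)\ge\frac\varepsilon{2N}\quad\Longrightarrow\quad p_s^{\eta_0}(x)\ge1-\theta\qquad(s\le N). \tag{3.8}$$
Instances with $H\le H_0$ are covered by Theorem 3.3(i), whose proof in §5 is independent of the present one. So let $H>H_0$.

For each $s=1,\dots,N$, run the algorithm of Proposition 3.7 $O(\log N)$ times. For each policy obtained, estimate $\mathsf P(x_s\in K^\eta)$ within $\varepsilon/8$ by simulation. Accept the policy if the estimate is at least $1-3\varepsilon/8$. With probability at least $2/3$, both of the following hold:

- every policy accepted for $s$ has $\mathsf P(x_s\in K^\eta)\ge1-\varepsilon/2$;
- by (3.8), a policy is accepted for every $s$ with $p_s(x)\ge\varepsilon/(2N)$.

Let $\hat s$ be the least $s$ with an accepted policy, and let $\hat\pi$ be that policy. If there is none, put $\hat s=N+1$ and take any $\hat\pi\in\Pi_0$.

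For $t<\hat s$ and $\pi\in\Pi_0$, the union bound gives
$$\mathsf P^\pi_x(\tau\le t)\le\sum_{s=1}^tp_s(x)\le\varepsilon/2.$$
For $\hat s\le t\le N$ we have $\mathsf P_x^{\hat\pi}(\tau_\eta\le t)\ge1-\varepsilon/2$. Hence the inequality in (3.2) holds for all $t\le N$, and $N\ge H$. Finally,
$$\mathsf E[\alpha^\tau]=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathsf P(\tau\le t),$$
and the terms with $t>N$ contribute at most $\alpha^N\le\varepsilon/3$. Thus $\hat\pi$ is an $(\eta,\varepsilon)$-solution. ∎

## 4. Hardness below the Threshold

The last proof pays a factor $N$ in a union bound and recovers it through (3.6). We now show that no algorithm can manage with a smaller margin, subject to the complexity assumption in Theorem 3.1(ii). Both of our reductions use the same device.

**4.1.** *A clock and a delay line.* Given integers $n,T\ge1$, take scalar states $c_0,\dots,c_{n+1}$ and vector states $y_1,\dots,y_n$. Their dynamics are
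$$c_0^+=0,\qquad c_j^+=c_{j-1}\quad(1\le j\le n),\qquad c_{n+1}^+=\big(1-\tfrac1{2T}\big)c_{n+1}+c_n,$$
$$y_1^+=u,\qquad y_j^+=y_{j-1}\quad(2\le j\le n).$$
The input set is the cube $\|u\|_\infty\le1$. Initially $c_0=1$ and all other states vanish.

Fix a rational $\kappa>0$ with $(1+\eta)\kappa\le1/3$. The constraints defining $K$ will include
$$|c_0|\le\kappa,\qquad|c_{n+1}|\le\kappa,\qquad|c_j|\le1,\quad\|y_j\|_\infty\le1\quad(1\le j\le n).$$
At a time $t\in\{1,\dots,n\}$ we have $c_t=1$ and $y_t=u_0$, and all other $c_j$ vanish. For $n<t\le T$ we have $c_{n+1}\ge1/2$. Hence, under every policy, either $1\le\tau_\eta\le n$ or $\tau_\eta>T$.

### Proof of Theorem 3.1(ii)

Since $\eta\sqrt\beta<1$, we can fix a rational $\xi\in(0,1/2)$ so small that
$$\sqrt{1-2\xi}-\eta\sqrt{\beta(1+\xi)}>\sqrt\xi. \tag{4.2}$$
By Zuckerman's theorem [28], it is NP-hard to distinguish graphs on $n$ vertices with an independent set of size at least $n^{1-\xi}$ from graphs whose independent sets all have size at most $n^\xi$. Limits below are taken as $n\to\infty$.

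Given a graph on $\{1,\dots,n\}$, put $H=\lceil n^{1+\xi}\rceil$ and $T=nH$. Choose rationals $R$ and $r$ with
$$\sqrt{2\beta\log H}\le R\le\sqrt{2\beta\log H}+1,\qquad\big|r-\sqrt{2(1-2\xi)\log n}\big|\le1.$$
Use the system of 4.1 with inputs in $\mathbb R^n$, together with one more scalar state obeying $\omega^+=w$. Complete the definition of $K$ by the constraints
$$|y_{j,j}-c_j|\le\kappa,\qquad|y_{j,i}|\le\kappa\quad\text{for }i\text{ adjacent to }j\qquad(1\le j\le n),$$
$$\Big|\omega-(R+r)\sum_{j=1}^nc_j\Big|\le R,$$
where $y_{j,i}$ is the $i$-th coordinate of $y_j$. The instance has size polynomial in $n$. The matrix $A$ is Schur stable, and $K$ and $U$ are symmetric.

*Leakage.* Start from the origin and apply zero input. Only $\omega$ moves, so at every time
$$\mathsf P(x_t\notin K)\le2\Phi(-R)\le e^{-R^2/2}\le H^{-\beta}.$$

*A large independent set.* Let $I$ be independent with $|I|\ge n^{1-\xi}$. Take $u_0$ to be its indicator vector, and $u_t=0$ for $t\ge1$. At a time $t\in I$, the state is in $K$ exactly when $w_{t-1}\in[r,r+2R]$. These events are independent, and each has probability $n^{-(1-2\xi)+o(1)}$. Therefore
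$$J_0^\star(x)\ge\alpha^n\Big(1-\exp\big(-n^{\xi+o(1)}\big)\Big)\longrightarrow1,$$
because $\alpha^n\ge1-n/H$.

*No large independent set.* Let $\pi\in\Pi_\eta$. If $x_t\in K^\eta$ for some $1\le t\le n$, then
$$u_{0,t}\ge\tfrac23,\qquad|u_{0,i}|\le\tfrac13\quad\text{for }i\text{ adjacent to }t,\qquad w_{t-1}\ge r-\eta R.$$
The indices $t$ that satisfy the first two conditions form an independent set. This set is determined by $u_0$, so it is independent of the noise. If all independent sets have size at most $n^\xi$, then
$$J_\eta(\pi,x)\le n^\xi\,\Phi\big(-(r-\eta R)\big)+\alpha^T.$$
The first term tends to zero by (4.2), and the second is at most $e^{-n}$. This proves that the gap problem is NP-hard.

For the last assertion take $\varepsilon'=(1-\varepsilon)/3$. An $(\eta,\varepsilon)$-solution has $J_\eta\ge2\varepsilon'$ in the first case and $J_\eta\le\varepsilon'$ in the second. Repeated simulations of $O(H)$ steps tell the two cases apart. ∎

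**4.3. Remark.** For the graph without edges, the construction gives $J_0^\star(x)\to1$ while $\max_{s\le T}p_s^\eta(x)\to0$. The reduction to a single deadline therefore fails below the threshold, independently of any complexity assumption.

### Proof of Theorem 3.3(ii)

For a graph, let $\chi$ be the largest fraction of its edges that lie in a cut. There is an $\varepsilon_0>0$ such that approximating $\chi$ within $\varepsilon_0$ is NP-hard [16].

Orient each edge in both ways, and let $q$ be the number of oriented edges. For a vector $y$ indexed by the vertices, define $\partial y\in\mathbb R^q$ by $(\partial y)_{ij}=(y_i-y_j)/2$. The entries of $\partial y$ sum to zero. A convex function attains its maximum over a cube at a vertex, so
$$\max_{\|y\|_\infty\le1}q^{-1}\|\partial y\|_1=\chi.$$

Fix a small rational $\Delta>0$. Choose a rational $r$ such that $q\Phi(-r)\to\Delta^2$ as $q\to\infty$. Use the system of 4.1 with $\eta=0$, $n=2$ and $T=q$. Add states $\omega_1,\omega_2\in\mathbb R^q$ with $\omega_1^+=w$ and $\omega_2^+=\omega_1$, and add the constraints
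$$\Big\|\omega_j+(-1)^j\tfrac\Delta r\,\partial y_j+(q-r)c_j\mathbf 1\Big\|_\infty\le q,\qquad j=1,2.$$

Condition on $u_0$, put $z=\partial u_0$, and define the events
$$F_\pm=\{w_{0,e}>r\pm\Delta z_e/r\ \text{ for some }e\}.$$
With probability $1-o(1)$, all entries of $w_0$ and $w_1$ have modulus at most $q/2$. In that case $x_1\notin K$ exactly on $F_+$, and $x_2\notin K$ exactly on $F_-$, whatever $u_1\in U$ is.

The Gaussian tail estimate gives
$$q\,\Phi(-r-\Delta t/r)=\Delta^2e^{-\Delta t}+o(1)\qquad\text{uniformly for }|t|\le1.$$
In particular, two distinct entries of $w_0$ exceed $r-\Delta/r$ with probability $O(\Delta^4)+o(1)$. Outside that event, $F_+\cap F_-$ occurs exactly when some $w_{0,e}$ exceeds $r+\Delta|z_e|/r$. Up to errors $O(\Delta^4)+o(1)$, uniformly in $u_0$, we obtain
$$\mathsf P(F_+)=\Delta^2,\qquad\mathsf P(F_+\cap F_-)=\Delta^2-\Delta^3q^{-1}\|z\|_1.$$
Moreover,
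$$J_0(\pi,x)=\alpha\big(1-\mathsf P(F_+)\big)+\alpha^2\,\mathsf P(F_+\setminus F_-)+o(1).$$
Maximizing over $u_0$ yields
$$J_0^\star(x)=\alpha-\alpha\Delta^2+\alpha^2\Delta^3\chi+O(\Delta^4)+o(1),$$
with an absolute implied constant. Take $\Delta$ to be a sufficiently small multiple of $\alpha^2\varepsilon_0$. For large $q$, an approximation of $J_0^\star(x)$ within $\alpha^2\Delta^3\varepsilon_0/2$ then determines $\chi$ within $\varepsilon_0$. ∎

## 5. A Shrinking Horizon Implementation

In this section we prove Theorem 3.3(i). Without a bound on the leakage, a single deadline may not suffice, and the arrival time must react to the noise. We show that it need only react to a bounded number of linear functionals of the noise. The possible reactions can then be listed, and each of them leaves a convex problem.

Measure constraint violations by
$$\psi_K(x)=(\|Cx-a\|_\infty-1)_+,\qquad\psi_U(u)=(\|Du-b\|_\infty-1)_+.$$

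**5.1. Definition.** There are two *plans* of depth $0$, called **stop** and **quit**. A plan $P$ of depth at most $n$ is either one of these, or a finite Borel partition $(\Gamma_j)$ of $\mathbb R^q$ with a plan $P_j$ of depth at most $n-1$ attached to each cell.

A plan is followed by passing to $P_j$ when the next disturbance falls in $\Gamma_j$. On reaching **stop** the state is supposed to be in $K$, and on reaching **quit** nothing is required.

To each plan we attach a value, a minimal expected violation $v_P$, and a seminorm $\nu_P$. For **quit** all three vanish. For **stop** they are $1$, $\psi_K(x)$ and $\|Cx\|_\infty$. For the other plans,
$$\begin{aligned}\operatorname{val}(P)&=\alpha\sum_j\gamma(\Gamma_j)\operatorname{val}(P_j),\\ v_P(x)&=\min_{u\in\mathbb R^m}\Big[\psi_U(u)+\sum_j\int_{\Gamma_j}v_{P_j}(Ax+Bu+Gw)\,\gamma(dw)\Big],\\ \nu_P(x)&=\min_{u\in\mathbb R^m}\Big[\|Du\|_\infty+\sum_j\gamma(\Gamma_j)\,\nu_{P_j}(Ax+Bu)\Big].\end{aligned} \tag{5.2}$$
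The minima are attained because $D$ is injective. The seminorm $\nu_P$ involves no noise, so its values and subgradients are given by a linear program.

**5.3. Lemma.** *If $P$ has depth at most $n$, then for all $x,x'$,*
$$|v_P(x)-v_P(x')|\le\nu_P(x-x')\le v_P(x)+v_P(x')+2(n+1).$$

*Proof.* The triangle inequality gives
$$|\psi_K(x)-\psi_K(x')|\le\|C(x-x')\|_\infty\le\psi_K(x)+\psi_K(x')+2,$$
and likewise for $\psi_U$ and $D$. This settles depth $0$, and we proceed by induction.

For the first inequality, add a minimizer for $v_P(x')$ to a minimizer for $\nu_P(x-x')$. Use the sum as a candidate for $v_P(x)$ and apply the induction hypothesis. Then exchange $x$ and $x'$.

For the second, let $u,u'$ be minimizers for $v_P(x),v_P(x')$. Use $u-u'$ as a candidate for $\nu_P(x-x')$. Apply the induction hypothesis to the pair $Ax+Bu+Gw$, $Ax'+Bu'+Gw$, whose difference does not depend on $w$, and integrate. ∎

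**5.4. Lemma.** *Let $\mu$ be a seminorm on $\mathbb R^q$ with Lipschitz constant $L$, and let $w\sim\gamma$.*

*(i) $L\le2\,\mathsf E\mu(w)$ and $\operatorname{Var}\mu(w)\le L^2$.*

*(ii) If $\mathsf P(\mu(w)\le k)\ge p^2$ for some $k,p>0$, then $\mathsf E\mu(w)\le2k/p^3$.*

*(iii) Suppose $\mathsf E\mu(w)\le M$, and let $\zeta,\zeta'>0$. Let $E$ be the span of subgradients of $\mu$ at $n$ independent standard Gaussian points. If $n\ge n_0(M,\zeta,\zeta')$, then with probability at least $1-\zeta'$ we have $\mu(e)\le\zeta|e|$ for all $e\perp E$. The number $n_0$ does not depend on $q$.*

*Proof.* There is a vector $z$ with $|z|=L$ and $\mu\ge|\langle z,\cdot\rangle|$. Thus $\mathsf E\mu\ge L\sqrt{2/\pi}$. The variance bound is the Gaussian Poincaré inequality. This proves (i).

For (ii), the same vector gives $p^2\le k/L$ when $L>0$. Chebyshev's inequality then gives $\mathsf E\mu\le k+L/p\le2k/p^3$.

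For (iii), let $g(w)$ be a Borel choice of subgradient. Then $|g|\le2M$. Put $\Sigma=\mathsf E[gg^{\mathsf T}]$.

Let $e$ be a unit vector with $\mu(e)>\zeta$, and write $w=te+w'$ with $w'\perp e$. Jensen's inequality gives $\mathsf E\mu(w')\le M$, so $\mu(w')\le2M$ with probability at least $1/2$. On that event,
$$t\langle g(w),e\rangle\ge\mu(w)-\mu(w')\ge t\zeta-4M\qquad\text{for }t>0.$$
Hence $\langle g(w),e\rangle\ge\zeta/2$ if also $t\ge8M/\zeta$. Since $t$ and $w'$ are independent,
$$e^{\mathsf T}\Sigma e\ge\lambda:=\tfrac18\zeta^2\,\Phi(-8M/\zeta).$$

The empirical version $\hat\Sigma$ of $\Sigma$ satisfies $\mathsf E\|\hat\Sigma-\Sigma\|_F^2\le16M^4/n$ in the Frobenius norm. If $n\ge16M^4/(\lambda^2\zeta')$, then $\|\hat\Sigma-\Sigma\|_F<\lambda$ with probability at least $1-\zeta'$. In that case every $e$ as above has $e^{\mathsf T}\hat\Sigma e>0$, and so is not orthogonal to $E$. ∎

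Let $J^{(n)}(x)=\max_{\pi\in\Pi_0}\mathsf E^\pi_x[\alpha^\tau\mathbf 1_{\{\tau\le n\}}]$. These functions are upper semicontinuous. They satisfy $J^{(0)}=\mathbf 1_K$, $J^{(n)}=1$ on $K$, and
$$J^{(n)}(x)=\alpha\max_{u\in U}\int J^{(n-1)}(Ax+Bu+Gw)\,\gamma(dw)\qquad(x\notin K).$$

Fix an integer $N\ge1$ and $\theta\in(0,1/N]$. For the rest of this section, a *constant* is a positive number that depends only on $N$ and $\theta$.

**5.5. Proposition.** *In polynomial time, and with probability at least $0.9$, one can construct lists of plans $\mathcal P_0,\dots,\mathcal P_N$ with the following properties.*

*(a) The numbers of plans and cells are bounded by a constant. Each plan $Q$ attached to a cell of a member of $\mathcal P_n$ belongs to $\mathcal P_{n-1}$, and $\mathsf E\nu_Q(Gw)$ is bounded by a constant. Unless $Q$ is* **quit***, the measure of the cell is bounded below by a constant.*

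*(b) For every $x\in\mathbb R^d$ and $n\le N$ there is a $P\in\mathcal P_n$ with*
$$\operatorname{val}(P)\ge J^{(n)}(x)-n\theta,\qquad v_P(x)\le n\theta.$$

*Proof.* Let $\mathcal P_0$ consist of **stop** and **quit**. Suppose that $\mathcal P_{n-1}$ has been constructed. Put
$$p=\frac\theta{3|\mathcal P_{n-1}|},\qquad M=\frac{2(2N+2)}{p^3},\qquad\mu_Q(w)=\nu_Q(Gw).$$

*Construction.* By Lemma 5.4(i), a constant number of samples estimates each $\mathsf E\mu_Q$ within a factor $2$. We can therefore select a sublist $\mathcal T\subseteq\mathcal P_{n-1}$ that contains every $Q$ with $\mathsf E\mu_Q\le M$, and whose members all have $\mathsf E\mu_Q\le4M$. For $Q\in\mathcal T$, the seminorm $\mu_Q$ is $8M$-Lipschitz.

Apply Lemma 5.4(iii) to each member of $\mathcal T$, and add the resulting subspaces. This gives a subspace $E$, of dimension bounded by a constant, such that
$$\mu_Q(e)\le\frac{\theta\,|e|}{2\sqrt{2\log(1/p)}}\qquad(e\perp E,\ Q\in\mathcal T). \tag{5.6}$$
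We take enough samples that these steps fail with probability at most $1/(10N)$.

Choose a centred cube in $E$, of constant size, with Gaussian measure at least $1-\theta/3$. Divide it into equal cubes of diameter at most $\theta/(16M)$, using as few as possible. The products of these cubes with $E^\perp$ are the *inner cells*. The rest of $\mathbb R^q$ is the *outer cell*.

Let $\mathcal P_n$ consist of **stop**, **quit**, and all plans that attach **quit** to the outer cell and members of $\mathcal T$ to the inner cells. Property (a) holds by construction.

*Choice of a plan.* For $x\in K$ take **stop**. Otherwise let $u\in U$ be optimal for $J^{(n)}(x)$, and put $y=Ax+Bu$. By induction, $\mathbb R^q$ splits into Borel sets $S_Q$, $Q\in\mathcal P_{n-1}$, such that for $w\in S_Q$,
$$\operatorname{val}(Q)\ge J^{(n-1)}(y+Gw)-(n-1)\theta,\qquad v_Q(y+Gw)\le(n-1)\theta.$$
Call $Q$ *frequent* in an inner cell $\Gamma$ if $\gamma(S_Q)\ge p$ and $\gamma(S_Q\cap\Gamma)\ge p\gamma(\Gamma)$.

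Frequent plans belong to $\mathcal T$. Indeed, Lemma 5.3 gives $\mu_Q(w-w')\le2N+2$ for $w,w'\in S_Q$. For independent standard Gaussian $w,w'$, this inequality thus holds with probability at least $p^2$. Since $w-w'$ has the law of $\sqrt2w$, Lemma 5.4(ii) gives $\mathsf E\mu_Q\le M$.

Define $P\in\mathcal P_n$ by attaching to each inner cell a frequent plan of largest value, or **quit** if there is none.

*Value.* Consider the set of $w$ that lie in the outer cell, or whose own plan $Q$ is not frequent in their cell. Its measure is at most $\theta/3+2p|\mathcal P_{n-1}|=\theta$. At every other $w$, the attached plan has value at least $\operatorname{val}(Q)$. Values lie in $[0,1]$, so $\operatorname{val}(P)\ge J^{(n)}(x)-n\theta$.

*Violation.* Let $Q$ be the frequent plan attached to $\Gamma$. Under $\gamma(\cdot\mid\Gamma)$ the $E^\perp$-component is standard Gaussian. Under $\gamma(\cdot\mid S_Q\cap\Gamma)$ it has density at most $1/p$ with respect to that law.

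By Theorem 2.8 we can couple $w\sim\gamma(\cdot\mid\Gamma)$ and $w'\sim\gamma(\cdot\mid S_Q\cap\Gamma)$ so that their $E^\perp$-components have mean distance at most $\sqrt{2\log(1/p)}$. Their $E$-components lie in the same small cube. Lemma 5.3 and (5.6) give
$$\mathsf E\,v_Q(y+Gw)\le\mathsf E\,v_Q(y+Gw')+\mathsf E\,\mu_Q(w-w')\le(n-1)\theta+\tfrac\theta2+\tfrac\theta2.$$
Since $\psi_U(u)=0$, summing over the cells yields $v_P(x)\le n\theta$. ∎

### Proof of Theorem 3.3(i)

Let $N=\lceil H_0\log(3/\varepsilon)\rceil$, so that $J_0^\star\le J^{(N)}+\varepsilon/3$. Choose $\theta\in(0,1/N]$ with
$$\big(N+1+(3N+2)/\eta\big)\theta\le\varepsilon/2,$$
and construct the lists of Proposition 5.5.

*Sampling.* We approximate $v_P$ by sample averages, as in [24]. For each cell not labelled **quit**, draw $S$ independent points from $\gamma$ conditioned on that cell. Define $\hat v_P$ by the recursion (5.2), replacing each integral over $\Gamma_j$ by $\gamma(\Gamma_j)$ times the sample average. Then $\hat v_P(x)$ and a minimizing input are given by a linear program on a tree with $O(S^N)$ nodes.

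Call a number *moderate* if its logarithm is at most a constant times a fixed power of $\ell$. Choose a moderate $\Lambda$ that bounds the norms of $w_0,\dots,w_{N-1}$ with probability at least $1-\theta$. We may also assume that it bounds the norms of the polynomially many samples with probability at least $0.99$.

Using a fixed input of $U$ shows that $v_P(x)$ and $\hat v_P(x)$ are at most a moderate multiple of $1+|x|$. Since $D$ is rational and injective, the same is true of the norms of the minimizers in both recursions. Hence there are balls $\mathcal B_0\subseteq\dots\subseteq\mathcal B_N$ of moderate radii, the first containing the initial state, with the following property. If $z\in\mathcal B_t$, $u$ is a minimizer at $z$ in either recursion, and $|w|\le\Lambda$, then $Az+Bu+Gw\in\mathcal B_{t+1}$.

Let $Q$ be the plan attached to a sampled cell. By Lemma 5.3,
$$|v_Q(y+Gw)-v_Q(y)|\le\nu_Q(Gw).$$
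By Proposition 5.5(a), Lemma 5.4(i) and Gaussian concentration, the right-hand side is sub-Gaussian with a constant parameter, also after conditioning on the cell. Moreover, $v_Q$ has a moderate Lipschitz constant.

Apply Hoeffding's inequality on a sufficiently fine net of $\mathcal B_N$, which can be chosen of moderate cardinality. For $S$ equal to a constant times $\ell^{O(1)}$, the following then holds with probability at least $0.9$: all sample averages of $v_Q(y+Gw)$ are within $\theta/N$ of their means, simultaneously for all $y\in\mathcal B_N$.

Now let $P\in\mathcal P_n$ and $z\in\mathcal B_{N-n}$. By induction on $n$, the true and sampled objectives in (5.2) differ by at most $n\theta/N$ at the minimizers of either. Therefore
$$|\hat v_P(z)-v_P(z)|\le n\theta/N\le\theta,$$
and a sampled minimizer is $2\theta$-optimal for $v_P(z)$.

*The policy.* Among the plans $P\in\mathcal P_N$ with $\hat v_P(x)\le(N+1)\theta$, choose one of largest value. By Proposition 5.5(b),
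$$\operatorname{val}(P)\ge J^{(N)}(x)-N\theta,\qquad v_P(x)\le(N+2)\theta.$$
Follow $P$. At each step, solve the linear program for the current state and subplan, and apply its first input.

Let $Q_t$ be the subplan at time $t$, and let $\sigma\le N$ be the time at which **stop** or **quit** is reached. While $t<\sigma$ and the past disturbances are bounded by $\Lambda$, we have
$$\psi_U(u_t)+\mathsf E\big[v_{Q_{t+1}}(x_{t+1})\,\big|\,w_0,\dots,w_{t-1}\big]\le v_{Q_t}(x_t)+2\theta.$$
All terms are nonnegative, so these inequalities can be summed. On the event that the disturbances are bounded by $\Lambda$, the total violation
$$\sum_{t<\sigma}\psi_U(u_t)+v_{Q_\sigma}(x_\sigma)$$
therefore has integral at most $(3N+2)\theta$. By Markov's inequality, the total violation is at most $\eta$ outside an event of probability at most $\theta+(3N+2)\theta/\eta$. In that case all inputs lie in $U^\eta$, and $x_\sigma\in K^\eta$ if $Q_\sigma$ is **stop**.

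Define $\hat\pi\in\Pi_\eta$ by switching to a fixed input of $U$ at time $\sigma$, or earlier if a proposed input lies outside $U^\eta$. The path through the plan depends only on the noise, so
$$\operatorname{val}(P)=\mathsf E\big[\alpha^\sigma\mathbf 1_{\{Q_\sigma=\mathbf{stop}\}}\big].$$
Consequently,
$$J_\eta(\hat\pi,x)\ge\operatorname{val}(P)-\theta-(3N+2)\theta/\eta\ge J_0^\star(x)-\varepsilon.$$
The running time is a constant times $\ell^{O(N)}$. ∎

## 6. Future Work

Theorem 3.1 leaves the critical case $\eta^2\beta=1$ undecided. We also do not know whether the quasi-polynomial bound above the threshold can be made polynomial. The reduction in §3 takes polynomial time, so an improvement of Proposition 3.7 would suffice.

Our results concern the unit cost per stage, Gaussian noise and a single recovery. General stage costs, and the long-run cost of repeated recoveries considered in [9, §6], remain to be treated. The constant in the threshold comes from the Gaussian tail, and it would be interesting to find its counterpart for other log-concave disturbances.

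## Appendix A. Proof of Proposition 3.7

Stack the disturbances as $w=(w_0,\dots,w_{s-1})\in\mathbb R^{qs}$, in order of time, and stack the inputs as $u$. The vector of constraint values is affine in $(u,w)$:
$$Z(u,w):=(Du_0-b,\dots,Du_{s-1}-b,\ Cx_s-a)=\mathbf Au+\mathbf Gw+\mathbf b\in\mathbb R^M,$$
where $M\le(s+1)\ell$. Call a map $w\mapsto u(w)$ *causal* if each $u_t$ depends only on $w_0,\dots,w_{t-1}$.

Put $\sigma=\varepsilon\kappa/20$, and define $\theta$ by $2\log(1/(1-\theta))=\sigma^2$. Suppose that $p_s(x)\ge1-\theta$. Then there is a bounded causal map $u^\star$ such that $\|Z(u^\star(w),w)\|_\infty\le1$ on a Borel set $S$ with $\gamma(S)\ge1-\theta$.

*Step 1: controlling the violation outside $S$.* Let $T$ be the map of Theorem 2.8 for the measure $\gamma(\cdot\mid S)$. Then $\mathsf E|T(w)-w|^2\le\sigma^2$. The map $\bar u=u^\star\circ T$ is causal, and
$$Y(w):=Z(\bar u(w),T(w))$$
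satisfies $\|Y\|_\infty\le1$ almost surely.

The matrix $L=\mathsf E[T(w)w^{\mathsf T}]$ is lower triangular. Bessel's inequality gives $\|L-I\|\le\sigma\le1/2$, so $\|L^{-1}\|\le2$. The linear map
$$F=\mathsf E[\bar u(w)w^{\mathsf T}]\,L^{-1}$$
is causal, since the first factor is causal and the second is lower triangular. Moreover,
$$\mathbf AF+\mathbf G=\mathsf E[Y(w)w^{\mathsf T}]\,L^{-1}.$$
By Bessel's inequality again, the rows of this matrix have Euclidean norm at most $2$.

Define the causal, square-integrable map $\tilde u(w)=\bar u(w)+F(w-T(w))$. Its constraint vector is
$$\tilde Z(w):=Z(\tilde u(w),w)=Y(w)+(\mathbf AF+\mathbf G)(w-T(w)).$$
Hence
$$\|\tilde Z(w)\|_\infty\le1+2|T(w)-w|. \tag{A.1}$$
In particular, each coordinate of $\tilde Z$ has $L^2(\gamma)$-norm at most $2$.

*Step 2: passing to polynomials.* Let $\rho=(1+\kappa/4)^{-1}$, and let
$$O_\rho f(w)=\int f\big(\rho w+\sqrt{1-\rho^2}\,w'\big)\,\gamma(dw')$$
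be the Ornstein–Uhlenbeck operator. Put
$$\mathcal Sf=\rho^{-1}O_\rho f-(\rho^{-1}-1)\,\mathsf Ef.$$
This operator fixes constants, and multiplies Hermite polynomials of degree $j\ge1$ by $\rho^{j-1}$. It therefore fixes all affine functions.

The absolute values of the two coefficients in $\mathcal S$ sum to $1+\kappa/2$. Define the convex functional
$$\Psi(X)=\mathsf E\big(\|X(w)\|_\infty-1-\kappa/2\big)_+.$$
Then (A.1) gives $\Psi(\mathcal S\tilde Z)\le2(1+\kappa/2)\sigma\le3\sigma$.

Let $\mathcal S_k$ denote $\mathcal S$ followed by the orthogonal projection onto polynomials of degree at most $k$, where $k\ge1$. This operator is linear, fixes affine functions and preserves causality. Thus
$$Z^\sharp:=\mathcal S_k\tilde Z=Z\big((\mathcal S_k\tilde u)(w),w\big)$$
is the constraint vector of a causal polynomial map.

Each coordinate of $\mathcal S\tilde Z-Z^\sharp$ has $L^2$-norm at most $2\rho^k$. Choose $k=O(\log M)$ so that $2\sqrt M\rho^k\le\sigma$. Then
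$$\Psi(Z^\sharp)\le4\sigma,\qquad\|Z^\sharp\|_{L^2(\gamma;\mathbb R^M)}\le2\sqrt M.$$

*Step 3: computation.* Let $\mathcal Z$ be the set of constraint vectors of all causal polynomial maps of degree at most $k$. There are $n_k=\binom{qs+k}{k}$ orthonormal Hermite polynomials of degree at most $k$. In the coordinates they provide, $\mathcal Z$ is an explicit affine subspace of $\mathbb R^{Mn_k}$.

One sample of $w$ gives an unbiased subgradient of $\Psi$. It is either zero or, up to sign, the vector of Hermite values at $w$, placed in one of the $M$ coordinates. Its mean squared norm is thus at most $n_k$.

Run the projected stochastic subgradient method on $\mathcal Z$, starting from the point of $\mathcal Z$ nearest to the origin. This point is within $2\sqrt M$ of $Z^\sharp$. By the standard bound [20, §2], with a suitable constant step the average $\hat Z$ of $I$ iterates satisfies
$$\mathsf E\,\Psi(\hat Z)\le\Psi(Z^\sharp)+2\sqrt{Mn_k/I}.$$
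For $I=\lceil4Mn_k/\sigma^2\rceil$ the right-hand side is at most $5\sigma$. With probability at least $1/2$ we then have $\Psi(\hat Z)\le10\sigma$, and hence
$$\gamma\big(\|\hat Z(w)\|_\infty>1+\kappa\big)\le20\sigma/\kappa=\varepsilon.$$

Since $D$ is injective, the causal polynomial map $\hat u$ can be read off from $\hat Z$. Apply $\hat u_t$ when it lies in $U^\kappa$, and a fixed element of $U$ otherwise. This policy belongs to $\Pi_\kappa$, and it has $x_s\in K^\kappa$ whenever $\|\hat Z(w)\|_\infty\le1+\kappa$.

Only Step 3 is executed by the algorithm. Its running time is polynomial in $\ell$, $s$ and $n_k$, and $n_k=(\ell s)^{O(\log(\ell s))}$. ∎

## References

1. A. Abate, M. Prandini, J. Lygeros and S. Sastry, *Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems*, Automatica 44 (2008).
2. E. Amaldi and V. Kann, *The complexity and approximability of finding maximum feasible subsystems of linear relations*, Theoret. Comput. Sci. 147 (1995).
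3. D. Bampou and D. Kuhn, *Scenario-free stochastic programming with polynomial decision rules*, IEEE CDC, 2011.
4. F. Barthe and N. Huet, *On Gaussian Brunn–Minkowski inequalities*, Studia Math. 191 (2009); arXiv:0804.0886.
5. C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, *Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems*, arXiv:2303.03390.
6. D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, 1978.
7. C. Borell, *Inequalities of the Brunn–Minkowski type for Gaussian measures*, Probab. Theory Related Fields 140 (2008).
8. G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos, *Smoothed analysis for learning concepts with low intrinsic dimension*, COLT, 2024.
9. D. Chatterjee, E. Cinquemani, G. Chaloulos and J. Lygeros, *Stochastic control up to a hitting time: optimality and rolling-horizon implementation*, arXiv:0806.3008.
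10. C.-S. Chow and J. N. Tsitsiklis, *An optimal one-way multigrid algorithm for discrete-time stochastic control*, IEEE Trans. Automat. Control 36 (1991).
11. P. G. Constantine, *Active Subspaces*, SIAM, 2015.
12. A. De, S. Nadimpalli, R. O'Donnell and R. A. Servedio, *Sparsifying suprema of Gaussian processes*, preprint, 2024.
13. T. Dokania and Y. K. Nakka, *Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints*, arXiv:2603.19454.
14. J. H. Eaton and L. A. Zadeh, *Optimal pursuit strategies in discrete-state probabilistic systems*, J. Basic Engineering 84 (1962).
15. A. Hansson and B. Wahlberg, *Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems*, arXiv:2605.22965.
16. J. Håstad, *Some optimal inapproximability results*, J. ACM 48 (2001).
17. B. Kalyanasundaram and K. Pruhs, *Speed is as powerful as clairvoyance*, J. ACM 47 (2000).
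18. M. Kearns, Y. Mansour and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning 49 (2002).
19. A. Klivans, R. O'Donnell and R. A. Servedio, *Learning geometric concepts via Gaussian surface area*, FOCS, 2008.
20. A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. 19 (2009).
21. G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math. 115 (1982).
22. J. Rust, *Using randomization to break the curse of dimensionality*, Econometrica 65 (1997).
23. N. Schmid, J. Choi, O. So and C. Fan, *Maximizing reach-avoid probabilities for linear stochastic systems via control architectures*, arXiv:2601.16290.
24. A. Shapiro, *On complexity of multistage stochastic programs*, Oper. Res. Lett. 34 (2006).
25. S. Summers and J. Lygeros, *Verification of discrete time stochastic hybrid systems: a stochastic reach-avoid decision problem*, Automatica 46 (2010).
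26. M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).
27. A. P. Vinod and M. M. K. Oishi, *Stochastic reachability of a target tube: theory and computation*, arXiv:1810.05217.
28. D. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory of Computing 3 (2007).
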